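\documentclass[a4paper,12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Mn}{\mathbb{E}}
\newcommand{\nep}{\mathrm{e}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rl}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Area}{\operatorname{Area}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tit}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{xpl}[thm]{Example}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{On the spaces which carry a Markov chain with nonnegative coarse Ricci curvature, short jumps and an attractive point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We ask which $\varepsilon$-geodesic spaces carry a Markov chain with nonnegative coarse Ricci curvature, bounded jumps and an attractive point. If such a space has bounded geometry, we prove that its asymptotic cones at that point are contractible. A finitely generated group quasi-isometric to it is of type $F_\infty$, has at most quadratic Dehn function, and is virtually abelian if its growth is polynomial. When closed balls are compact, an ergodic equilibrium measure of full support can replace the attractive point. Conversely, every automatic or CAT(0) group is quasi-isometric to a space carrying such a chain.
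\end{abstract}

\section*{Introduction}

Ollivier \cite{OLLI09} proved that nonnegative coarse Ricci curvature, an attractive point and sub-Gaussian steps force the equilibrium measure of a Markov chain to have exponential tails. Veysseire \cite{VEY12} improved the exponent by a double integral of the curvature. Both theorems are stated on an arbitrary $\varepsilon$-geodesic space. On which spaces can their hypotheses be met?

The chain which jumps straight to a fixed point meets them everywhere, so we ask for short jumps, for instance bounded ones. This leaves a lot of freedom, since the transition probabilities are chosen separately at each point and may be arbitrarily small. The deterministic case suggests that there is an obstruction all the same.

\begin{xpl}
Let $P_x=\delta_{Tx}$, where the map $T$ moves points by a bounded amount. The curvature is nonnegative when $T$ is $1$-Lipschitz. If $x_0$ is attractive, the iterates of $T$ drag a loop of length $n$ through $x_0$ into a fixed ball in $O(n)$ steps, without lengthening it, and so sweep an area $O(n^2)$. This cannot happen in the three-dimensional Heisenberg group, where some loops need an area of order $n^3$.
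\end{xpl}

A random chain provides no such map, and the optimal couplings attached to the edges of a loop need not fit together. Our main tool is that a map reappears at large scales. On a space of bounded geometry, two independent copies of a nonnegatively curved chain with steps of bounded variance, started at the same point, are at mean distance $O(n/\sqrt{\ln n})$ after $n$ steps (Theorem \ref{princ}). This is optimal up to the power of the logarithm. With short jumps and an attractive point, it follows that large balls can be contracted in a Lipschitz way, up to sublinear errors (Theorem \ref{tm1}). For groups this gives strong restrictions (Theorem \ref{tm3}). Together with a converse construction, they settle the question up to quasi-isometry for groups of polynomial growth and for fundamental groups of closed orientable $3$-manifolds (Corollary \ref{class}).

The closest results we know of concern chains whose nonzero transition probabilities are bounded below. For the lazy simple random walk on graphs of bounded degree, Salez \cite{SAL22} used entropy to show that nonnegative curvature rules out expanders, and Zhou \cite{ZHOU26} obtained near-diffusive displacement. Brena, Hutchcroft and M\"unch \cite{BHM} proved that nonnegatively curved transitive graphs have polynomial growth, and Ding, Liu and Zhou \cite{DLZ26} proved polynomial growth for weakly reversible chains with such a lower bound. Brena and Bru\`e \cite{BB26} showed that a group of polynomial growth whose lazy simple random walk has nonnegative curvature is virtually abelian. Where they apply, these displacement and growth bounds are much stronger than Theorem \ref{princ}. We assume no lower bound on the probabilities, no reversibility, no group invariance and no discreteness. The answer is then of another kind: exponential growth is allowed, and the obstructions are topological and isoperimetric.

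\section{The contraction Theorems}

Throughout, $(X,d)$ is a Polish metric space and $(X_n)$ is a Markov chain on $X$ whose transition measures $P_x$ have a finite first moment. The coarse Ricci curvature is $\kappa(x,y)=1-W_1(P_x,P_y)/d(x,y)$. If it is nonnegative, $P$ preserves $1$-Lipschitz functions and does not increase the $W_1$ distance between measures \cite{OLLI09}. We write $J(x)=W_1(\delta_x,P_x)$, and $|x|=d(x,x_0)$ for a base point $x_0$. The chain has \emph{bounded jumps} if there is $J_0$ such that $d(x,X_1)\leq J_0$ almost surely for every starting point $x$.

\begin{defi}
The space $X$ is \emph{$\varepsilon$-geodesic} if any two points $x,y$ are joined by a finite sequence with steps at most $\varepsilon$ and total length $d(x,y)$. It has \emph{bounded geometry} if there are $R_0,c>0$ and a set $N\subset X$ such that every point lies within $R_0$ of a point of $N$, and every closed ball of radius $R$ contains at most $\nep^{c(R+1)}$ points of $N$.
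\end{defi}

Connected graphs of bounded degree have bounded geometry, and so has every space quasi-isometric to one of them.

\begin{defi}
A chain on an $\varepsilon$-geodesic space is \emph{confining} if there are a point $x_0$, constants $\rho,s,A>0$ and a non-increasing function $K:\Rl_+\to[0,1]$ such that:
\begin{itemize}
\item[(H1)] $x_0$ is $\rho$-attractive: $\Mn_x|X_1|\leq|x|-\rho$ whenever $\varepsilon<|x|\leq2\varepsilon$;
\item[(H2)] $\kappa(x,y)\geq K(|x|)$ whenever $0<d(x,y)\leq\varepsilon$;
\item[(H3)] $P\nep^{\lambda f}\leq\nep^{\lambda Pf+\lambda^2s^2/2}$ for every $1$-Lipschitz $f$ and every $\lambda\in\Rl$;
\item[(H4)] $K$ tends to $0$ at infinity, and $J(x)\leq AF(|x|)$ for all $x$, where
$$F(l)=\rho+\int_{2\varepsilon}^{\max(l,2\varepsilon)}K(u)\,\der u.$$
\end{itemize}
\end{defi}

Conditions (H1)--(H3) are the hypotheses of \cite[Theorem 3]{VEY12}. They imply that $\kappa\geq0$ for all pairs of points, and by \cite[Lemma 7]{VEY12} that
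\begin{equation}\label{drift}
\Mn_x|X_1|\leq\max\big(|x|-F(|x|),\,b\big),\qquad b=\varepsilon+J(x_0).
\end{equation}
So (H4) asks that the jumps be at most proportional to the guaranteed drift, and that this drift be sublinear. Every nonnegatively curved chain with bounded jumps and an attractive point is confining: take $K=0$, and use Hoeffding's lemma for (H3).

An \emph{asymptotic cone at $x_0$} is an ultralimit of the pointed spaces $(X,d/\lambda_i,x_0)$, where $\lambda_i\to\infty$.

\begin{thm}\label{tm1}
Let $X$ have bounded geometry and carry a confining chain. For every large $l$ there are maps $h_t:\{x:|x|\leq l\}\to X$, $0\leq t\leq l$, such that $h_0(x)=x$, $h_l(x)=x_0$ and
$$d(h_t(x),h_u(y))\leq d(x,y)+A|t-u|+o(l),\qquad|h_t(x)|\leq l-t+o(l),$$
uniformly in $x,y,t,u$ as $l\to\infty$. Every asymptotic cone of $X$ at $x_0$ is contractible, and its open balls around the base point can be contracted by Lipschitz homotopies.
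\end{thm}

The attractive point may be replaced by an equilibrium measure. We call an invariant probability measure \emph{ergodic} if the corresponding stationary chain is ergodic.

\begin{prop}\label{tm2}
Let $X$ be $\varepsilon$-geodesic with compact closed balls. Assume that $P$ has nonnegative curvature, satisfies (H3) and $\sup J<\infty$, and has an ergodic equilibrium measure of full support. Then some power $P^m$ is confining, with $K=0$ and a larger $\varepsilon$.
\end{prop}

Recall that a group is of type $F_\infty$ if it has a classifying complex with finitely many cells in each dimension. In a finitely presented group, the \emph{area} of a loop of the Cayley graph is the least number of relators needed to fill it. The \emph{Dehn function} gives the largest area of a loop of length at most $n$.

\begin{thm}\label{tm3}
Let $\Gamma$ be a finitely generated group, quasi-isometric to a space which carries a confining chain. Then:
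\begin{enumerate}
\item all asymptotic cones of $\Gamma$ are contractible, $\Gamma$ is of type $F_\infty$, and its Dehn function is $O(n^{2+\eta})$ for every $\eta>0$;
\item if the chain has bounded jumps, the Dehn function is $O(n^2)$;
\item if $\Gamma$ has polynomial growth, it is virtually abelian.
\end{enumerate}
\end{thm}

The converse statement below and its corollary are proved in Section \ref{ex}.

\begin{thm}\label{tm4}
Every automatic group and every CAT(0) group is quasi-isometric to a space carrying a confining chain with bounded jumps. For an automatic group, one can take the vertex set of a graph of bounded degree with edge lengths in $[1,2]$, and a chain which is irreducible, positive recurrent and reversible, with $\kappa(x,y)>0$ for all $x\neq y$.
\end{thm}

\begin{cor}\label{class}
A finitely generated group of polynomial growth is quasi-isometric to a space carrying a confining chain if and only if it is virtually abelian. The fundamental group of a closed orientable $3$-manifold has this property if and only if no prime summand of the manifold is modelled on $\mathrm{Nil}$ or $\mathrm{Sol}$.
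\end{cor}

\begin{rmk}
The obstructions of Theorem \ref{tm3} apply to every word metric, whereas Theorem \ref{tm4} replaces the group by a quasi-isometric space. We do not obtain a necessary and sufficient condition for general groups.
\end{rmk}

We begin with two consequences of (H3). Note that (H3) bounds by $s^2$ the variance of a $1$-Lipschitz function under $P_x$.

\begin{lem}\label{lem1}
If $X$ has bounded geometry and (H3) holds, there is $\sigma<\infty$ such that
\begin{equation}\label{spread}
\iint d(y,z)^2\,P_x(\der y)P_x(\der z)\leq\sigma^2\quad\text{for all }x\in X.
\end{equation}
\end{lem}

\tit{Proof :}
Let $m=\inf_yW_1(\delta_y,P_x)$ and choose $y_0$ with $W_1(\delta_{y_0},P_x)\leq m+1$. The closed ball of radius $2m+2$ around $y_0$ has mass at least $\frac12$. So some closed ball of radius $R_0$, centred at a point $y\in N$, has mass at least $\frac12\nep^{-c(2m+3+R_0)}$. By (H3) applied to $d(y,\cdot)$, this mass is at most $\nep^{-(m-R_0)_+^2/2s^2}$. Hence $m$ is bounded in terms of $c,R_0,s$. The left side of \eqref{spread} is at most $4\Mn_x[d(y_0,X_1)^2]\leq4((m+1)^2+s^2)$. $\square$

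\begin{lem}\label{lem2}
Assume (H3). Let $w:X\to\Rl_+$ be $1$-Lipschitz and satisfy $Pw\leq g\circ w$, where $g:\Rl_+\to\Rl_+$ is nondecreasing and $1$-Lipschitz. If $w(x)\leq l_0$ and $l_{n+1}=g(l_n)$, then
$$\Mn_x\big[(w(X_n)-l_n)_+\big]\leq s\sqrt n.$$
\end{lem}

\tit{Proof :}
Put $Z_n=(w(X_n)-l_n)_+$ and $\Delta_n=w(X_{n+1})-Pw(X_n)$. Since $Pw(X_n)-l_{n+1}\leq Z_n$, we have $Z_{n+1}^2\leq(Z_n+\Delta_n)^2$. Given the past, $\Delta_n$ is centred with variance at most $s^2$. So $\Mn Z_n^2\leq ns^2$. $\square$

\medskip
The next theorem needs neither an attractive point nor geodesics.

\begin{thm}\label{princ}
Let $X$ have bounded geometry, and let $P$ have nonnegative curvature and satisfy \eqref{spread}. If $(X_n)$ and $(X'_n)$ are independent copies of the chain started at the same point, then for all $n\geq0$
$$\Mn\,d(X_n,X'_n)\leq\omega(n):=\frac{Cn}{\sqrt{\ln(n+2)}},$$
where $C$ depends only on $c$, $R_0$ and $\sigma$.
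\end{thm}

Here is the idea. Resampling one step moves the endpoint by a bounded mean distance. There are $n$ steps and only a few points of $N$ nearby, so most steps cannot be read off from the endpoint.

\tit{Proof :}
We may assume $n\geq2$. Choose a measurable map $q:X\to N$ with $d(x,q(x))\leq R_0$. Put $Y=q(X_n)$ and $\Fc_k=\sigma(X_0,\dots,X_k)$, and for $y\in N$ set
$$p_k(y)=\Pb(Y=y\mid\Fc_k),\qquad L_k(y)=\frac{p_k(y)}{p_{k-1}(y)},$$
with $0/0=1$. Then $\Mn[L_k(y)\mid\Fc_{k-1}]=1$. Let $\xi_k=W_1(\delta_{X_k},P_{X_{k-1}})$, so that $\Mn\xi_k^2\leq\sigma^2$.

The measures $p_k$ and $p_{k-1}$ are the images under $q$ of $\delta_{X_k}P^{n-k}$ and $P_{X_{k-1}}P^{n-k}$. Nonnegative curvature therefore gives $W_1(p_k,p_{k-1})\leq\xi_k+2R_0$. Using a measurable choice of optimal couplings \cite[Corollary 5.22]{VILL09}, we construct on an enlarged probability space points $Y_1,\dots,Y_n$ of $N$ such that
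\begin{equation}\label{resample}
\Pb(Y_k=y\mid\Fc_k)=p_{k-1}(y),\qquad\Mn\,d(Y,Y_k)\leq\sigma+2R_0.
\end{equation}
If $\phi(y)$ is $\Fc_k$-measurable for each $y$ and $\phi(Y)$ is integrable, it follows that
\begin{equation}\label{change}
\Mn[\phi(Y)]=\Mn[L_k(Y_k)\phi(Y_k)].
\end{equation}

\emph{Step 1.} We have $L_k(Y)>0$ almost surely. Put
$$\theta_k(y)=\frac{|L_k(Y)-L_k(y)|}{L_k(Y)+L_k(y)}\in[0,1].$$
We claim that, with $C'$ depending only on $c,R_0,\sigma$,
\begin{equation}\label{theta}
\frac1n\sum_{k=1}^n\Mn\,\theta_k(Y_k)\leq\frac{C'}{\ln n}.
\end{equation}
Let $R=\frac{\ln n}{2c}$ and $V=\nep^{c(R+1)}=\nep^c\sqrt n$. For $y,z\in N$, write $y\sim z$ if $d(y,z)\leq R$. Define
$$\Pi_j(y,z)=\prod_{k=1}^j\frac{L_k(y)+L_k(z)}{2L_k(y)}$$
if $p_j(y)>0$, and $\Pi_j(y,z)=0$ otherwise. Since $p_j(y)=p_0(y)\prod_{k\leq j}L_k(y)$,
$$\Mn[p_j(y)\Pi_j(y,z)]\leq p_0(y)\,\Mn\prod_{k=1}^j\frac{L_k(y)+L_k(z)}2=p_0(y).$$
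Given $\Fc_{j-1}$, both $Y$ and $Y_j$ have law $p_{j-1}$. So the random variable
$$S=\sum_{j=1}^n\Big(\sum_{z\sim Y}\Pi_{j-1}(Y,z)+\sum_{z\sim Y_j}\Pi_{j-1}(Y_j,z)\Big)$$
satisfies $\Mn S\leq2nV$. Also $S\geq1$. For every $j$ such that $Y_j\sim Y$, we have
$$S^2\geq\Pi_{j-1}(Y,Y_j)\,\Pi_{j-1}(Y_j,Y)=\prod_{k<j}\frac1{1-\theta_k(Y_j)^2},$$
and hence $\sum_{k<j}\theta_k(Y_j)^2\leq2\ln S$.

Take a point $y\sim Y$ which occurs among $Y_1,\dots,Y_n$, and apply this to the last index $j$ with $Y_j=y$. We obtain $\sum_{k:Y_k=y}\theta_k(Y_k)^2\leq1+2\ln S$. There are at most $V$ such points, so by Jensen's inequality
$$\Mn\sum_{k:Y_k\sim Y}\theta_k(Y_k)^2\leq V\big(1+2\ln(2nV)\big).$$
We use the Cauchy--Schwarz inequality for these indices, and \eqref{resample} with the Markov inequality for the others:
$$\frac1n\sum_{k=1}^n\Mn\,\theta_k(Y_k)\leq\sqrt{\frac{V(1+2\ln(2nV))}n}+\frac{\sigma+2R_0}R.$$
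This proves \eqref{theta}.

\emph{Step 2.} Let $r_k=L_k(Y_k)$ and $\psi(t)=\frac{t-1}{t+1}$. For $t,u\geq0$ not both zero,
$$|\psi(t)-\psi(u)|=\frac{2|t-u|}{(t+1)(u+1)}\leq2\,\frac{|t-u|}{t+u}.$$
So \eqref{change} with $\phi=\psi\circ L_k$ gives
\begin{equation}\label{ratio}
\Mn\frac{(r_k-1)^2}{r_k+1}=\Mn\big[\psi(L_k(Y))-\psi(L_k(Y_k))\big]\leq2\,\Mn\,\theta_k(Y_k).
\end{equation}

\emph{Step 3.} Put $u_k(y)=\Mn[d(X_n,y)\mid\Fc_k]$ and $D_k(y)=u_{k-1}(y)-u_k(y)$. The function $P^{n-k}d(\cdot,y)$ is $1$-Lipschitz, so $|D_k(y)|\leq\xi_k$. For fixed $y$, $D_k(y)$ is a martingale increment, so $\Mn D_k(Y_k)=\Mn\sum_yp_{k-1}(y)D_k(y)=0$. By \eqref{change} we have $\Mn[r_k\xi_k^2]=\Mn\xi_k^2$, and
\begin{align*}
\Mn D_k(Y)&=\Mn[(r_k-1)D_k(Y_k)]\\
&\leq\Big(\Mn\frac{(r_k-1)^2}{r_k+1}\Big)^{1/2}\Big(\Mn[(r_k+1)\xi_k^2]\Big)^{1/2}\leq2\sigma\sqrt{\Mn\,\theta_k(Y_k)},
\end{align*}
where we used \eqref{ratio}. Finally $\Mn u_0(Y)=\Mn\,d(X'_n,Y)$ and $u_n(Y)\leq R_0$. Thus, by \eqref{theta} and concavity of the square root,
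$$\Mn\,d(X_n,X'_n)\leq2R_0+\sum_{k=1}^n\Mn D_k(Y)\leq2R_0+2\sigma n\sqrt{C'/\ln n}.\ \square$$

Under the hypotheses of Theorem \ref{princ}, we can therefore choose points $T_nx$, with $T_0x=x$, such that
\begin{equation}\label{centre}
W_1(\delta_{T_nx},P^n_x)\leq\omega(n).
\end{equation}
By Lemma \ref{lem1}, this applies to confining chains on spaces of bounded geometry.

\tit{Proof of Theorem \ref{tm1}:}
As $0\leq K\leq1$, the function $g(v)=\max(v-F(v),b)$ is nondecreasing and $1$-Lipschitz. Put $l_0=l$ and $l_{n+1}=g(l_n)$, and let $M$ be the first index with $l_M\leq l^{3/4}$. Since $F(v)=o(v)$, for $l$ large we have $l_k-l_{k+1}=F(l_k)\geq\rho$ for all $k<M$. In particular $M\leq l/\rho$, so $\omega(M)=o(l)$.

For $v>2\varepsilon$ we have $K(v)(v-2\varepsilon)\leq F(v)$, and hence, for all $u\geq0$,
$$F(u)\leq F(v)+K(v)(u-v)_+\leq F(v)\Big(1+\frac{(u-v)_+}{v-2\varepsilon}\Big).$$
Let $|x|\leq l$ and $k<M$. By (H4), \eqref{drift} and Lemma \ref{lem2},
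$$W_1(P^k_x,P^{k+1}_x)\leq A\,\Mn_xF(|X_k|)\leq A(l_k-l_{k+1})\Big(1+\frac{s\sqrt M}{l^{3/4}-2\varepsilon}\Big).$$
The last factor tends to $1$. We sum over $k$, and use \eqref{centre} and $W_1(P^n_x,P^n_y)\leq d(x,y)$. For $m,n\leq M$ and $|x|,|y|\leq l$ this gives
$$d(T_mx,T_ny)\leq d(x,y)+A|l_m-l_n|+o(l).$$
Lemma \ref{lem2} and \eqref{centre} also give $|T_nx|\leq l_n+o(l)$.

Let $n(t)$ be the least $n\leq M$ such that $l_n\leq l-t$, or $M$ if there is none. Then $|l_{n(t)}-(l-t)|\leq F(l)+l^{3/4}=o(l)$. The maps $h_t=T_{n(t)}$ for $t<l$, and $h_l\equiv x_0$, have the required properties, because $|T_Mx|=o(l)$.

Now consider a cone with scaling sequence $(\lambda_i)$, and let $U_R$ be its open ball of radius $R$ around the base point. Take $l=R\lambda_i$, and let $H_t$ be the ultralimit of the maps $h_{t\lambda_i}$, for $0\leq t\leq R$. The errors vanish in the limit. So $H_t$ is well defined on $U_R$, takes its values in $U_{R+1}$, and satisfies
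$$d(H_t(x),H_u(y))\leq d(x,y)+A|t-u|.$$
Moreover $H_0$ is the identity and $H_R$ is constant. A normal space is contractible if it is the union of open sets $U_n$ such that $\overline{U_n}\subset U_{n+1}$ and $U_n$ contracts to a point in $U_{n+1}$ \cite[Theorem 1]{AE}. Hence the cone is contractible. $\square$

\tit{Proof of Proposition \ref{tm2}:}
Let $\pi$ be the equilibrium measure, $J_0=\sup J$, and $x_0$ any point. Let $\tau$ and $\tau^+$ be the first times $n\geq0$ and $n\geq1$ at which $X_n$ lies in $B=\{|x|<\varepsilon/4\}$. Since $\pi(B)>0$, Kac's formula gives
$$\pi=\sum_{k\geq0}\Pb_\pi(X_0\in B,\ \tau^+>k,\ X_k\in\cdot\,),\qquad\Mn_\pi[\tau^+;X_0\in B]=1.$$
By the second identity and the Markov property, no term of the sum charges $\{z:\Mn_z\tau=\infty\}$. So $\Mn_z\tau$ is finite on a dense set. Cover the compact ball $\{|x|\leq2\varepsilon\}$ by finitely many balls of radius $\varepsilon/4$ centred in this set, and choose $a>0$ such that $a\Mn_z\tau\leq\varepsilon/4$ at each centre $z$.

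Put $w_0(x)=|x|$ and $w_{n+1}(x)=\min(|x|,a+Pw_n(x))$. These functions are nonnegative, and $1$-Lipschitz because the curvature is nonnegative. They decrease to a $1$-Lipschitz function $w$ such that
$$w(x)=\min(|x|,a+Pw(x)).$$
Thus $w(X_n)+an$ is a submartingale whose increments have bounded conditional first moments. By optional stopping, $w(z)\leq a\Mn_z\tau+\varepsilon/4\leq\varepsilon/2$ at each centre. So $w\leq3\varepsilon/4$ on $\{|x|\leq2\varepsilon\}$.

If $|x|>\varepsilon$, there is a point $y$ with $\varepsilon<|y|\leq2\varepsilon$ and $|x|=|y|+d(y,x)$. Then $w(x)\leq w(y)+d(y,x)<|x|$, and therefore $Pw(x)=w(x)-a$. This has two consequences. First, $Pw\leq\max(w-a,\varepsilon+J_0)$ everywhere. Second, the chain started at $x$ reaches $\{|\cdot|\leq\varepsilon\}$ in mean time at most $w(x)/a$, so that
$$|x|\leq\varepsilon+J_0w(x)/a.$$
Lemma \ref{lem2} with $l_0=am$ now gives $\Mn_x|X_m|=O(\sqrt m)$, uniformly for $|x|\leq am$. For large $m$, $P^m$ thus satisfies (H1) with $am/2$ in place of $\varepsilon$ and $\rho=am/4$. It has nonnegative curvature, its mean jumps are at most $mJ_0$, and by induction it satisfies (H3) with $s\sqrt m$ in place of $s$. $\square$

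\medskip
For groups of polynomial growth we need a fact about Carnot groups. Obstructions of this kind are known for Heisenberg groups (see for example \cite{BF09}), and we give a direct proof of the general statement. We use Pansu's theorem \cite{PAN89}: a Lipschitz map from an open subset of a Carnot group to a Carnot group is differentiable almost everywhere, in the sense that its rescalings converge locally uniformly to a group homomorphism commuting with dilations.

\begin{lem}\label{carnot}
Let $G$ be a Carnot group with a Carnot--Carath\'eodory distance, and let $U\subset G$ be open and nonempty. If there is a Lipschitz map $H:U\times[0,1]\to G$ such that $H(\cdot,0)$ is the identity and $H(\cdot,1)$ is constant, then $G$ is abelian.
\end{lem}

\tit{Proof :}
Suppose that $G$ is not abelian. The central elements of the first layer form a Euclidean direct factor. We restrict $H$ to a coset of the complementary factor and project onto that factor. We may thus assume that no nonzero element of the first layer is central. After a translation and a dilation, $U$ contains the ball $B(o,4)$ around the identity $o$. Extend $H$ to $U\times\Rl$, constant in $t$ for $t\leq0$ and for $t\geq1$. Let $L$ be its Lipschitz constant for the sum of the two distances, and normalize the Haar measure so that $\vol B(x,r)=r^Q$.

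Let $M\geq1$ be an integer and $0<r<\frac1{4M}$. For $(x,t)$ in $D=B(o,3)\times[-1,2]$, put
$$\Omega(x,t)=\overline B(x,r)\times[t-Mr,t+Mr],\qquad\nu_r(x,t)=\frac{\vol H(\Omega(x,t))}{Mr^Q}.$$
The set $\Omega(x,t)$ is covered by $M$ closed balls of radius $2r$, so $\nu_r\leq(2L)^Q$.

Let $\Phi:G\times\Rl\to G$ be the Pansu differential of $H$ at a point $(x,t)$ where it exists. Then
$$\limsup_{r\to0}\nu_r(x,t)\leq\frac1M\vol\Phi\big(\overline B(o,1)\times[-M,M]\big).$$
If $\Phi$ is not onto, its image is a proper connected Lie subgroup, and the right side is zero. If $\Phi$ is onto, then $\Phi(\{o\}\times\Rl)$ is central and lies in the first layer, so it is trivial. The right side is then at most $L^Q/M$. By the reverse Fatou lemma,
\begin{equation}\label{upper}
\limsup_{r\to0}\int_D\nu_r\leq\frac{3^{Q+1}L^Q}M.
\end{equation}

Now take $y\in B(o,1)$ different from the value of $H(\cdot,1)$, and $a\in[1,2]$. The group $G$ is homeomorphic to a Euclidean space. On $B(o,a)$, the Brouwer degree of $H(\cdot,t)$ at $y$ is $1$ for $t=0$ and $0$ for $t=1$. So there are $x_a$ with $d(o,x_a)=a$ and $t_a\in[0,1]$ such that $H(x_a,t_a)=y$. We have $y\in H(\Omega(x,t))$ whenever $(x,t)\in\Omega(x_a,t_a)$. For $a=1,1+3r,1+6r,\dots$, these last sets are disjoint subsets of $D$. There are at least $\frac1{3r}$ of them, each of measure $2Mr^{Q+1}$. Integrating over $y$, we get $\int_D\nu_r\geq\frac23$ by Fubini's theorem. This contradicts \eqref{upper} when $M$ is large. $\square$

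\tit{Proof of Theorem \ref{tm3}:}
Let $X$ be the space carrying the chain; it has bounded geometry. Fix a quasi-isometry $\varphi:X\to\Gamma$ with $\varphi(x_0)=1$, and a quasi-inverse $\bar\varphi$ with $\bar\varphi(1)=x_0$. Let $C_0>0$ bound the distance between the images under $\bar\varphi$ of two neighbours in $\Gamma$.

\emph{Part 1.} By homogeneity, every asymptotic cone of $\Gamma$ is bi-Lipschitz homeomorphic to a cone of $X$ at $x_0$, and so is contractible. Riley \cite{RIL03} proved that a group all of whose cones are $n$-connected is of type $F_{n+1}$. Hence $\Gamma$ is of type $F_\infty$, and in particular finitely presented.

For the Dehn function we subdivide loops, following Gromov \cite[5.F]{GRO93}. Fix an integer $k$. On a loop of length $n$ through $1$, choose vertices $a_1,\dots,a_k$ cutting it into arcs of length at most $n/k+1$. Apply Theorem \ref{tm1} with $l=C_0n$, and put
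$$a_{i,0}=a_i,\qquad a_{i,j}=\varphi\big(h_{jl/k}(\bar\varphi(a_i))\big)\quad(1\leq j\leq k).$$
The last row of this cylindrical grid is constant. Neighbouring points are at distance at most $C_1n/k+o(n)$, where $C_1\geq1$ does not depend on $k$. For $n$ large, joining them by geodesics cuts the loop into $k^2$ loops of length at most $5C_1n/k$. If $k>5C_1$, iteration shows that the Dehn function is $O(n^\alpha)$ with $\alpha=2\ln k/\ln(k/5C_1)$. This exponent tends to $2$ as $k\to\infty$.

\emph{Part 2.} Let $J_0$ bound the jumps. Fix a large integer $m$, to be specified, such that $\ell=\rho m/10\geq\max(\varepsilon,C_0)$. Below, $C$ denotes constants which may depend on $m$, but not on the loop to be filled.

A \emph{polygon} is a sequence $\gamma=(z_0,\dots,z_p)$ in $X$ with $z_0=z_p=x_0$. Its area is that of the loop obtained by joining the points $\varphi(z_i)$ by geodesics, chosen once for each pair of points. By Part 1, a triangle of diameter $r$ has area at most $C(1+r)^3$. Joining each vertex to $x_0$, we get
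\begin{equation}\label{coning}
\Area(\gamma)\leq C\Psi(\gamma),\qquad\text{where }\Psi(\gamma)=\sum_{i=1}^p\nep^{|z_i|/\ell}.
\end{equation}
Say that $\gamma$ has \emph{size} $\Lambda$ if its sides are at most $2\ell$, its length is at most $\Lambda$, and $p\leq\Lambda/\ell+1$.

From a polygon $\gamma$ of size $\Lambda$ we build a random polygon $\gamma'$. Draw successively $z'_0,\dots,z'_p$ so that $z'_i$ has law $P^m_{z_i}$ and each pair $(z'_{i-1},z'_i)$ is an optimal coupling. We do not require $z'_0=z'_p$. The polygon $(x_0,z'_0,\dots,z'_p,x_0)$ has a length $\Lambda'$ which satisfies
\begin{equation}\label{length}
\Mn\Lambda'\leq\Lambda+2mJ_0.
\end{equation}
Subdivide its sides into steps at most $\varepsilon$ without changing their lengths. Keep the two ends and, for each integer $j\geq1$ with $j\ell<\Lambda'$, the first vertex at which the cumulated length is at least $j\ell$. The resulting polygon $\gamma'$ has size $\Lambda'$. A side of length $r$ contributes at most $r/\ell+1$ of its inner vertices, all within $r$ of the ends of that side. One passes from $\gamma$ to $\gamma'$ by at most $C(p+1)$ insertions and deletions of vertices, each across a triangle of diameter at most $C$. Hence
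\begin{equation}\label{swept}
\Area(\gamma)\leq\Area(\gamma')+C(\Lambda+1).
\end{equation}

We now bound the contribution of the side $(z'_{i-1},z'_i)$ to $\Psi(\gamma')$. By \eqref{centre}, $\Mn(d(z'_{i-1},z'_i)-2\ell)_+\leq4\omega(m)$. By \eqref{drift} and Lemma \ref{lem2} with $g(v)=\max(v-\rho,b)$,
$$\Mn\big(|z'_i|-(|z_i|-10\ell)_+\big)_+\leq b+s\sqrt m.$$
So outside an event of probability at most $\eta_m=(4\omega(m)+b+s\sqrt m)/\ell$, the side has length at most $3\ell$ and $|z'_i|\leq(|z_i|-10\ell)_++\ell$. Its contribution is then at most $4\nep^{-6}\nep^{|z_i|/\ell}+4\nep^4$.

In all cases, the side has length at most $a\ell$, where $a=2+20J_0/\rho$, and its contribution is at most $(a+1)\nep^{2a}\nep^{|z_i|/\ell}$. The number $a$ does not depend on $m$, and $\eta_m\to0$. We choose $m$ such that $4\nep^{-6}+\eta_m(a+1)\nep^{2a}\leq\frac12$. The two extreme sides contribute at most $C$, so
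\begin{equation}\label{weight}
\Mn\Psi(\gamma')\leq\tfrac12\Psi(\gamma)+C(\Lambda+1).
\end{equation}
By \eqref{length} and \eqref{weight}, for each $\beta\in(0,1]$ there is an outcome satisfying \eqref{swept} and
\begin{equation}\label{outcome}
\Lambda'+2\beta\Psi(\gamma')\leq(1+C\beta)\big(\Lambda+\beta\Psi(\gamma)\big)+C.
\end{equation}

Take a loop of length $n$ through $1$ in $\Gamma$. Its image under $\bar\varphi$ is a polygon $\gamma_0$ of size $\Lambda_0=n\ell$, with $\Psi(\gamma_0)\leq n\nep^n\leq2^{3n}$. The areas of the loop and of $\gamma_0$ differ by at most $Cn$. Put $\beta_j=2^{j-3n}$ for $0\leq j\leq3n$, and obtain $(\gamma_{j+1},\Lambda_{j+1})$ from $(\gamma_j,\Lambda_j)$ by \eqref{outcome} with $\beta=\beta_j$. Since $\sum_j\beta_j\leq2$, we get $\Lambda_j+\beta_j\Psi(\gamma_j)\leq Cn$ for all $j\leq3n$. As $\beta_{3n}=1$, \eqref{swept} and \eqref{coning} give
$$\Area(\gamma_0)\leq C\sum_{j<3n}(\Lambda_j+1)+C\Psi(\gamma_{3n})\leq Cn^2.$$

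\emph{Part 3.} A group of polynomial growth is virtually nilpotent \cite{GRO81}. Its asymptotic cones are bi-Lipschitz homeomorphic to a Carnot group, which is abelian only if the group is virtually abelian \cite{PAN83}. Theorem \ref{tm1} provides a Lipschitz contraction of a nonempty open subset of this Carnot group, so Lemma \ref{carnot} applies. $\square$

\section{Some examples}\label{ex}

The first two examples prove Theorem \ref{tm4}.

\begin{xpl}[CAT(0) groups]
Let $\Gamma$ act properly and cocompactly by isometries on a proper CAT(0) space $X$. Let $T$ move $x$ by $\min(1,|x|)$ along the geodesic to $x_0$, and put $P_x=\delta_{Tx}$.
\end{xpl}

In the Euclidean plane with $x_0=0$, the map $T$ is the identity minus the projection onto the unit disc, so it is $1$-Lipschitz. By comparison in the triangle $(x_0,x,y)$, it is $1$-Lipschitz in $X$ as well. The chain is confining with $\varepsilon=\rho=1$, and $X$ is quasi-isometric to $\Gamma$ by the \v{S}varc--Milnor lemma.

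\begin{xpl}[Automatic groups]
Let $\Gamma$ be automatic. We construct a chain on the prefixes of its normal forms, which most of the time erases the last letter.
\end{xpl}

Write $\bar u$ for the element represented by a word $u$, and $d_\Gamma$ for the word metric. By \cite[Sections 2.3 and 2.5]{ECH92}, there are a regular language $\mathcal L$ containing exactly one word for each element of $\Gamma$, and a constant $k$ with the following property. If $u,v\in\mathcal L$ and $d_\Gamma(\bar u,\bar v)\leq1$, then $|\len u-\len v|\leq k$, and the paths $u$ and $v$, run at unit speed, stay within $k$ of each other.

Let $X$ be the set of prefixes of words of $\mathcal L$, and $x_0$ the empty word. Let $T$ erase the last letter, with $Tx_0=x_0$. Put
$$D(u,v)=\sup_{n\geq0}d_\Gamma\big(\overline{T^nu},\overline{T^nv}\big).$$
This pseudo-distance satisfies $D(u,Tu)\leq1$ and $D(Tu,Tv)\leq D(u,v)$. Since $\mathcal L$ is regular, every prefix can be completed to a word of $\mathcal L$ by a bounded number of letters. So the surjection $u\mapsto\bar u$ has fibres of bounded size. Comparing the completions, we also find $k'\geq1$ such that, for $u,v\in X$,
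\begin{equation}\label{fellow}
d_\Gamma(\bar u,\bar v)\leq1\quad\Longrightarrow\quad|\len u-\len v|\leq k'\ \text{ and }\ D(u,v)\leq k'.
\end{equation}

Join $u\neq v$ by an edge if $|\len u-\len v|\leq1$ and $D(u,v)\leq2k'$. This graph has bounded degree, and each $u\neq x_0$ is adjacent to $Tu$. Call $j=\max(\len u,\len v)$ the \emph{level} of the edge, give the edge the length $2-\frac1j$, and let $d$ be the path metric. The space $(X,d)$ is $2$-geodesic, and every edge is a shortest path. In the situation of \eqref{fellow}, erasing at most $k'$ letters of the longer word gives two words which are equal or adjacent. So $u\mapsto\bar u$ is a quasi-isometry.

The chain moves from $u$ as follows. With probability $\frac1{16(\len u+1)^2}$, it picks uniformly one point among $u$ and its one-letter extensions in $X$. Otherwise it goes to $Tu$. The jumps are at most $2$, and
$$W_1(P_u,\delta_{Tu})\leq\frac1{4(\len u+1)^2}.$$
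The map $T$ sends an edge $\{u,v\}$ of level $j$ to a point or to an edge of level $j-1$, and so shortens it by at least $1/j^2$. Both ends are words of length at least $j-1$, so
$$W_1(P_u,P_v)\leq d(u,v)-\frac1{j^2}+\frac2{4j^2}<d(u,v).$$
Summing along shortest paths, we get $\kappa>0$ for all pairs. For $u\neq x_0$, we have $|u|=\sum_{j=1}^{\len u}(2-\frac1j)$, so $\Mn_u|X_1|\leq|Tu|+\frac14\leq|u|-\frac34$. Thus $x_0$ is attractive and the chain is confining. It is irreducible, it is positive recurrent by Foster's criterion, and it is reversible because it moves along the edges of a tree. $\square$

\medskip
This covers hyperbolic groups and braid groups \cite{ECH92}, and mapping class groups \cite{MOS95}.

\tit{Proof of Corollary \ref{class}:}
Finitely generated virtually abelian groups are automatic, so the first statement follows from Theorems \ref{tm3} and \ref{tm4}. If no prime summand of a closed orientable $3$-manifold is modelled on $\mathrm{Nil}$ or $\mathrm{Sol}$, its fundamental group is automatic, by geometrization and \cite[Chapter 12]{ECH92}. Otherwise the group retracts onto a free factor whose Dehn function is cubic or exponential \cite[Chapter 8]{ECH92}. Its own Dehn function is then at least cubic, and Theorem \ref{tm3} excludes it. $\square$

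\begin{xpl}[Groups without an equilibrium measure]
Let $\Gamma$ be a finitely generated nilpotent group which is not virtually abelian, or the lamplighter group $(\mathbb Z/2)\wr\mathbb Z$, or $BS(1,2)$, or $SL_3(\mathbb Z)$, with any word metric. Then no irreducible chain on $\Gamma$ with bounded jumps and nonnegative curvature has an equilibrium measure.
\end{xpl}

Indeed, such a measure would be ergodic with full support, so Proposition \ref{tm2} and Theorem \ref{tm3} would apply. The nilpotent groups are excluded by Part 3. The lamplighter group is not finitely presented, and the last two groups have exponential Dehn function \cite{ECH92}. The Heisenberg groups of dimension at least $5$ are of type $F_\infty$ and have quadratic Dehn function \cite{ALL98}, so these two properties are not sufficient for a confining chain to exist.

The next example shows that, on top of (H1) and (H2), each of our assumptions on the steps is needed.

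\begin{xpl}[Long jumps]
On any connected graph, with $\varepsilon=1$, consider the two kernels
$$P_x=\delta_{x_0}\qquad\text{and}\qquad P'_x=\Big(1-\frac1{|x|}\Big)\delta_x+\frac1{|x|}\delta_{x_0},\quad P'_{x_0}=\delta_{x_0}.$$
\end{xpl}

The kernel $P$ satisfies (H1)--(H3) with $\rho=1$. With $K=0$ it satisfies the first half of (H4), and with $K=1$ it satisfies the second half. So neither half can be dropped.

For $P'$, we have $J\leq1$, and $x_0$ is $1$-attractive. Couple the jumps from two neighbours $x,y$ so that they happen together as often as possible. If $|y|=|x|+1\geq2$, the mean distance after one step is
$$1-\frac1{|x|}+\Big(\frac1{|x|}-\frac1{|y|}\Big)|y|=1,$$
and for the other edges it is smaller. So (H1), (H2) and (H4) hold with $K=0$ on every graph, and (H3) cannot be dropped.

\begin{xpl}[The rate in Theorem \ref{princ}]
Let $n\geq2$ and $\lambda=\ln(n+1)$. Equip $\{0,1\}^n$ with $\lambda$ times the Hamming distance. At each step, with probability $\lambda^{-2}$, replace a uniformly chosen coordinate by a fair random bit.
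\end{xpl}

A ball of radius $R$ contains at most $(n+1)^{R/\lambda}=\nep^R$ points. The curvature is nonnegative, and \eqref{spread} holds with $\sigma^2=2$. So the constants in Theorem \ref{princ} do not depend on $n$. After $n$ steps, each coordinate has been replaced with probability at least $1-\nep^{-1/\lambda^2}\geq\frac1{2\lambda^2}$. Hence
$$\Mn\,d(X_n,X'_n)\geq\frac n{4\ln(n+1)}.$$
Under the hypotheses of Theorem \ref{princ}, there is therefore no bound $Cn^\alpha$ with $\alpha<1$ and $C$ depending only on $c$, $R_0$ and $\sigma$.

\end{document}
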